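# Rigidity: Which Identifiable Representations Can Be Learned Without Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual representation learning asks a model to absorb a stream of partial views while everything built on its earlier outputs keeps working. Identifiability has been proposed as the foundation for this: if every stage determines its latent factors, modules should be reusable and the library should stay small. We determine when this is true. Identifiability theorems recover each factor up to a group of transformations, and we prove a dichotomy over all such groups that contain the affine maps. Consider $n$ factors and $S$ stages, for which joint training needs $n$ modules. If the group is *rigid*, as the affine group is, then $n\log_2(S+1)$ modules suffice with no forgetting. Otherwise $\Omega(n\sqrt S)$ are necessary. Under component-wise identifiability, the standard guarantee of nonlinear ICA, $nS/4$ modules are necessary, so no learner improves on naive expansion by more than a factor of four. These lower bounds allow infinite data, unlimited replay, arbitrary linear heads and complete retraining of the encoder. For learners that read one module per factor, tolerating an average error $\varepsilon$ still requires $\Omega(nS^{1-O(1/\log(1/\varepsilon))})$ modules, and the logarithmic rate of the rigid case is optimal.

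## 1 Introduction

A continual learner can always avoid forgetting by storing a new representation for each stage [10]. The real question is whether it can do so with a representation that is shared, and therefore small.

Sun et al. [1] propose that identifiability makes this possible. Their framework, MoRe, identifies a hierarchy of latent modules from sequential data, reuses the modules that a new stage shares with the library, and appends the rest. They argue that identifiable modules let a learner assemble the global representation from successive partial views. Their theorems, however, concern a single distribution. The passage from identifying each stage to maintaining one compact representation is left unproved.

That passage meets a difficulty that never arises in joint training. Nonlinear identifiability theorems typically recover a factor only up to an invertible transformation of that factor [1, 3, 4, 5]. This indeterminacy is usually considered harmless, since any choice of scale is as good as another. A continual learner must commit to a scale on each region before it knows how the regions fit together. Later stages can show that its commitments are incompatible, and earlier heads prevent it from revising them.

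We find that the cost of these commitments depends on one property of the indeterminacy: whether agreement of two scales on an interval forces agreement everywhere. We call this property *rigidity*.

We make three contributions. (1) We prove that rigidity is necessary and sufficient for learning without forgetting with a library that grows logarithmically, or even subpolynomially, in the number of stages. (2) For component-wise identifiability, we show that the optimal library size is $\Theta(nS)$, the size of naive expansion. This guarantee alone therefore cannot support compact continual learning. (3) For modular reuse, we show that near-linear growth persists under a small constant error, and we give a procedure for the rigid case that is optimal up to a constant factor.

## 2 Problem Setting

**Data Generating Process with Modular Representations.** We use a hierarchical process as in [1]. The latent state consists of a fundamental *context* layer $\mathbf C_t$ and specific factors $\mathbf Z_t\in\mathbb R^n$, and

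$$\mathbf X_t=g(\mathbf C_t,\mathbf Z_t)$$

for an unknown smooth embedding $g$. The context evolves autonomously. Factor $Z_{t,i}$ depends on $\mathbf C_{t-1}$, on $Z_{t-1,1},\dots,Z_{t-1,i}$, and on its own independent noise. Transition densities are smooth. The learner must represent $\mathbf Z_t$. The context may be absent. In our lower bounds it has dimension at most three and is directly visible in $\mathbf X_t$.

**Stages and Their Identification.** All stages share $g$ and the mechanism. Stage $s$ exposes an open latent region $\Omega_s$, with image $U_s=g(\Omega_s)$. Its trajectories start from a density that is positive on $\Omega_s$, and each step is conditioned on staying there. We write $P_s$ for the law of the first observation.

An *indeterminacy group* $\mathcal G$ is a group of smooth diffeomorphisms of $\mathbb R$ that contains all invertible affine maps. A stage is *$\mathcal G$-identified* if the learner receives its exact law together with a *chart* $y_s:U_s\to\mathbb R^n$ of the form

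$$y_{s,i}(g(c,z))=\gamma_{s,i}(z_{\pi_s(i)}),\qquad \gamma_{s,i}\in\mathcal G .$$

The maps $\gamma_{s,i}$ and the permutation $\pi_s$ are unknown. A chart is what an identifiability theorem delivers. *Component-wise* identification is the case where $\mathcal G$ contains all smooth diffeomorphisms.

**Learning Without Forgetting.** Following [2], the learner has one encoder and a frozen linear head for each stage. After stage $s$, a learner of *width* $w$ outputs an encoder $f_s$ with values in $\mathbb R^w$ and a head $W_s\in\mathbb R^{n\times w}$. We call the coordinates of the encoder *modules*. The learner *succeeds* if two conditions hold for all $s$.

- **Plasticity.** On $U_s$, the $i$-th coordinate of $W_sf_s$ is a strictly monotone function of $y_{s,i}$, for each $i$.
- **Stability.** $W_sf_{s'}=W_sf_s$ on $U_s$ for all $s'>s$.

Encoders are arbitrary measurable functions. The learner may randomize, may know $S$, and may remember everything it has received. Joint training succeeds with width $n$, because the true factors satisfy both conditions. Naive expansion stores every chart separately and succeeds with width $nS$.

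**Modular Reuse with Tolerance.** A *modular* learner reads each factor from a single module. At stage $s$ it fixes distinct indices $j_{s,1},\dots,j_{s,n}$ and monotone readouts $\psi_{s,i}:\mathbb R\to[0,1]$. Let $F_{s,i}(x)$ be the quantile of $y_{s,i}(x)$ under $P_s$. With $f$ the final encoder, put

$$e_{s,i}=\mathbb E_{X\sim P_s}\big(\psi_{s,i}(f(X)_{j_{s,i}})-F_{s,i}(X)\big)^2 .$$

The learner's *error* is the expected average of $e_{s,i}$ over stages and factors. This permits both imperfect learning and some forgetting.

**Example 1 (A Simple World of Exercises).** Let the context be the subject of an exercise and let the factor be its difficulty. Two stages cover algebra and geometry, and the learner uses one module for both. A third stage mixes the subjects and reveals how their difficulties interleave. The frozen values will generally contradict this order, so a second module is needed. Under affine identification, the subjects are now calibrated for good. Under component-wise identification, they are calibrated only at the difficulties that the third stage visited, and the same conflict can recur elsewhere.

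## 3 Theoretical Guarantees

Theorem 1 characterizes the groups that permit a compact library. Theorem 2 determines the cost of component-wise identification, and Theorem 3 allows errors. In every lower bound, the random stream is drawn before learning begins.

**Theorem 1 (Rigidity Dichotomy).** *Let $\mathcal G$ be an indeterminacy group, let $n,S\ge1$ and $\delta>0$, and consider:*

- **R (Rigidity)** *The identity is the only element of $\mathcal G$ that fixes a nonempty open interval pointwise.*

*(i) If R holds, a deterministic learner of width $n\lfloor\log_2(S+1)\rfloor$ succeeds on every stream of $S$ stages that are $\mathcal G$-identified. It is also a modular learner with zero error. If every stage after the first overlaps an earlier one, width $n$ suffices.*

*(ii) If R fails, there is a random stream of at most $S$ stages, each $\mathcal G$-identified, on which every learner of width less than $n\lfloor\sqrt S\rfloor/2$ succeeds with probability at most $\delta$. Each region is the product of a context set and a cube, and transition densities are positive.*

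**Proof Sketch.** Under R, any overlap aligns two charts completely, so conflicts arise only when disconnected clusters of stages merge. Section 4 handles these merges with logarithmically many blocks of modules. Without R, charts can agree on all factor values seen so far and differ beyond them. We present rounds of disjoint stages that extend the range of the factors with hidden scales. Later rounds connect these stages, and each round forces new directions among the heads. See Appendix A.2.

**Theorem 2 (Linear Growth under Component-wise Identification).** *For all $n,S\ge1$ and $\delta>0$, there is a random stream of $S$ component-wise identified stages on which every learner of width less than $nS/4$ succeeds with probability at most $\delta$. Every two stages of this stream overlap, and the context moves in bounded steps.*

On the same regions, a rigid identification would allow width $n$, by Theorem 1(i).

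**Proof Sketch.** Split the stages before $s$ into two sets $A$ and $B$. We hide the order of many pairs of points, with one point in all stages of $A$ and the other in all stages of $B$. Stage $s$ reveals these orders. A direction spanned both by the heads of $A$ and by those of $B$ has frozen values on all the pairs, so the new head cannot use it. Imposing this for every split forces a random half of the heads to have expected rank at least $nS/4$. See Appendix A.4.

**Theorem 3 (Modular Reuse with Tolerance).** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for all $n\ge1$, $S\ge4$ and $0<\varepsilon\le\varepsilon_0$.*

*(i) There is a random stream of at most $S$ component-wise identified stages on which every modular learner with error at most $\varepsilon$ has width*

$$w\ \ge\ \frac n{48}\,S^{\,1-200/\ln(1/\varepsilon)} .$$

*(ii) There is a random stream of at most $S$ stages, whose charts equal the true factors up to signs, on which every modular learner with error at most $\varepsilon$ has width $w\ge n\lfloor\log_4S\rfloor/8$.*

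For modular learners with error at most $\varepsilon_0$, the optimal width under every rigid group is therefore $\Theta(n\log S)$.

**Proof Sketch.** For (i), the stages are the leaves of a tree. If one module serves stages below three children of a node, the last of them is likely to expose a wrong commitment by the first two. These tests share the same quantile thresholds at all depths, so their errors add up as the tree grows. An accurate module can therefore serve little more than a binary subtree. For (ii), a variance potential shows that each level of merges uses up a constant fraction of $n$ modules. See Appendix A.5.

The streams in Theorems 1(ii), 2 and 3(i) do not rely on degenerate dynamics. Their factors satisfy the sufficient-variability condition A2-ind of [1] on every stage (Appendix A.1).

## 4 Method

We now describe the learner of Theorem 1(i). Its library consists of blocks of $n$ modules, numbered from one and initially zero. It stores regions and charts, and never alters a value on which an earlier stage relies.

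### 4.1 Reuse Assessment

Group the stages into *clusters*, the connected components of their overlap graph. Each cluster carries a *level* and a *reference chart* on the union of its regions. When a stage arrives, find the clusters it overlaps. Under R, each overlap determines a unique transformation between the two charts. Any one of these charts can therefore be extended to the merged cluster.

### 4.2 Preservation-First Learning with Expansion

The merged cluster receives its level and reference chart as follows.

1. If the stage overlaps no cluster, use level one and the new chart.
2. If exactly one overlapped cluster has the highest level, keep that level and extend that cluster's chart.
3. If several share the highest level, increase that level by one and extend the new chart.

The learner writes the reference chart, on $U_s$ only, into the block numbered by the level. The new head selects this block, with its coordinates ordered to match $y_s$.

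### 4.3 Obtaining Rigidity

Linear mixing, for which [1] develops its main procedure, leaves only permutations and rescalings and so falls on the rigid side. With nonlinear mixing, the shared mechanism can sometimes supply the missing scale.

**Corollary 4 (Anchors).** *Suppose that transition densities are positive, that every region is the product of a context set and a box, and that all regions contain one known observation $x_0$. Then width $n$ suffices under component-wise identification.*

*Proof.* Let $G_i$ be the distribution function of $Z_{t,i}$ given $\mathbf X_{t-1}=x_0$ under the shared mechanism. It is strictly increasing. Replace each chart coordinate by its conditional quantile given $x_0$ under the stage's law. Conditioning on a product region only truncates each factor, so the result is an affine function of the corresponding $G_i(z_i)$. The stages thus identify the factors $G_i(z_i)$ affinely, and they all overlap. The procedure above then uses one block. ∎

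## 5 Related Work

Component-wise identifiability is the usual conclusion for nonlinear latent time series [1, 3, 4, 5]. Other assumptions give affine identifiability [6, 7], and [8] studies indeterminacies in general. Sun et al. [9] show how identifiability improves as distributions arrive, without constraining earlier outputs.

The closest impossibility result is due to Peng and Risteski [2], whose frozen-head formulation we adopt. They consider supervised tasks and rule out learners confined to the true feature class and width. Our targets are identified only up to a group, our encoders are unrestricted, and we bound the extra width that is needed. Lower bounds on memory [12, 13] do not apply here, since our learners remember everything. Positive results on growing a shared representation include lifelong learning of linear features [11] and online factorization of fully observed rows [16]. Growth of the embedding dimension is also a practical concern in backward-compatible training [14, 15].

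Several tools are borrowed. Extending charts across overlaps is the developing-map construction for geometric structures [19]. The merge rule is union by rank [17], and it parallels online colouring of bipartite graphs [18]. The multiscale tree in Theorem 3(i) was suggested by communication lower bounds for thresholds [21].

## 6 Conclusion

Identifiability guarantees that look interchangeable in joint training have exponentially different costs in continual learning. Rigid guarantees permit a logarithmic library with no forgetting. Component-wise guarantees, in the worst case, permit essentially nothing beyond naive expansion. A theory of module reuse must therefore control the scale of each factor in addition to separating the factors.

# Appendices

## A Definitions and Proofs

### A.1 A Family of Modular Processes

Let $\Phi_c:\mathbb R^n\to\mathbb R^n$ act on each coordinate by an increasing diffeomorphism, and let it depend smoothly on $c\in\mathbb R^3$. Convex combinations of such maps are again such maps. Put $g(c,z)=(c,\Phi_c(z))$ and write observations as $(c,x)$.

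From the state with observation $(c,x)$, draw $c'$ from a smooth density $p_0(\cdot\mid c)$. Independently draw $\xi$ from the Gaussian density

$$p(\xi\mid c,x)\propto\prod_{i=1}^n\exp(\lambda_i\xi_i-\lambda_i^2\xi_i^2),\qquad \lambda_i=\exp(c_1+c_2+c_3+x_1+\dots+x_i),$$

and set $z'=\Phi_c^{-1}(\xi)$. This is a process of the form in Section 2. Its observed transition density is

$$p_0(c'\mid c)\;p\big(T(x')\mid c,x\big)\,\det DT(x'),\qquad T=\Phi_c\circ\Phi_{c'}^{-1}.\tag{1}$$

The law of a stage is therefore determined by $U_s$, by $P_s$, and by the maps $T$ near $x'$ for those $(c,x),(c',x')\in U_s$ with $p_0(c'\mid c)>0$.

Condition A2-ind of [1] concerns the gradients, with respect to the past, of $\partial_{z_i'}\log p$ and $\partial^2_{z_i'}\log p$, where $p$ now denotes the latent transition density. It asks that they be linearly independent as functions of the past. For fixed $c$ and $z'$, their $z$-components are invertible linear combinations of $\nabla_z\lambda_i$ and $\nabla_z\lambda_i^2$. The $2n$ functions $\lambda_i,\lambda_i^2$ are distinct nonconstant exponentials in $x$, so the condition holds for the factors on every open set. Conditioning on a region does not change these mixed derivatives.

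### A.2 Proof of Theorem 1

**Part (i).** Let $\Gamma$ be the group of maps $z\mapsto(\gamma_i(z_{\pi(i)}))_i$ with $\gamma_i\in\mathcal G$. If two elements of $\Gamma$ agree on an open set, their Jacobians show that their permutations agree, and R then shows that they are equal.

Suppose charts $\gamma(z)$ and $\gamma'(z)$, with $\gamma,\gamma'\in\Gamma$, are given on overlapping regions. The overlap is open in latent space. Hence $\gamma'\gamma^{-1}$ is the only element of $\Gamma$ that takes the first chart to the second there. Applying it extends $\gamma'(z)$ to the first region. This justifies Section 4.1.

By induction, a cluster of level $\ell$ has three properties:

- None of its stages reads a block above $\ell$.
- Each of its stages that reads block $\ell$ finds the reference chart there.
- It contains at least $2^\ell-1$ stages.

Cases 1 and 2 of the procedure preserve these directly. In case 3, no stage of the merged clusters has read the new block, and the new cluster has at least $2(2^\ell-1)+1$ stages.

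An earlier stage that overlaps $U_s$ and reads the block being written can exist only in case 2. It then belongs to the cluster of highest level, so its values are rewritten unchanged. This proves stability. Plasticity holds because every reference chart comes from an element of $\Gamma$, and quantile readouts give zero error. The third property bounds all levels by $\log_2(S+1)$. If each stage overlaps an earlier one, there is only ever one cluster, and its level is one.

**Part (ii).** Put $m=\lfloor\sqrt S\rfloor$ and fix an integer $L\ge nm^2/\delta$.

**Step 1: Hidden changes of scale.** We claim that for any $0\le a<b$, the group contains $L$ increasing maps that fix $[0,a]$ pointwise and take distinct values at $b$.

Take $\gamma\ne\mathrm{id}$ that fixes an interval. The maximal fixed interval containing it has a finite endpoint. After an affine conjugation, $\gamma$ therefore fixes $[-1,0]$ but fixes no interval $[0,\eta]$ with $\eta>0$. For $\theta\in[a,b]$, the map $\gamma_\theta(z)=\theta+b\,\gamma((z-\theta)/b)$ is increasing, belongs to $\mathcal G$, and fixes $[0,a]$. The value $\gamma_\theta(b)$ is continuous in $\theta$, equals $b$ at $\theta=b$, and is not constant. It thus takes infinitely many values.

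**Step 2: The stream.** There are $m$ rounds of $m$ stages, indexed by $(\ell,k)$. Start with $h_1=1$. In round $\ell$, draw each $\gamma^{\ell,k}$ independently and uniformly from a list given by Step 1 with $(a,b)=(h_\ell+k-1,\,h_\ell+k)$. Choose constants $u_\ell$ and $h_{\ell+1}$ such that every map $\gamma$ in the lists of this round satisfies

$$\gamma(h_\ell+m)<u_\ell,\qquad \max\{u_\ell,\gamma^{-1}(u_\ell)\}<h_{\ell+1}.$$

Take two skew lines in $\mathbb R^3$. Distinct segments joining them meet only at common endpoints. Place a point $o_{\ell,k}$ on the first line for each stage, and a point $o_{\mathbf k}$ on the second for each $\mathbf k\in[m]^m$. Let $B^{\ell,k}$ be a thin open neighbourhood of the segments from $o_{\ell,k}$ to all $o_{\mathbf k}$ with $k_\ell=k$. Within a round, these sets have disjoint closures. Stage $(\ell,k)$ has latent region

$$B^{\ell,k}\times\big(0,(\gamma^{\ell,k})^{-1}(u_\ell)\big)^n,$$

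and its chart applies $\gamma^{\ell,k}$ to each factor.

Let $\tilde\gamma^{\ell,k}$ be an increasing diffeomorphism that agrees with $\gamma^{\ell,k}$ on this range of factor values and is the identity outside $[h_\ell,h_{\ell+1}]$. Choose smooth cutoffs $\chi^{\ell,k}$ with values in $[0,1]$, equal to one on $B^{\ell,k}$, and with disjoint supports within each round. On each coordinate, define

$$\Phi_c(z)=z+\sum_{\ell,k}\chi^{\ell,k}(c)\big(\tilde\gamma^{\ell,k}(z)-z\big).$$

On $[h_\ell,h_{\ell+1}]$ this is a convex combination of the identity and one $\tilde\gamma^{\ell,k}$, so it is an increasing diffeomorphism. Use Appendix A.1 with Gaussian $p_0$, and let each $P_s$ be uniform on $U_s$.

**Step 3: A round does not reveal its own scales.** Let $\Phi_c^{<\ell}$ keep only the terms from earlier rounds. On the region of stage $(\ell,k)$ we have $\Phi_c=\Phi_c^{<\ell}\circ\gamma^{\ell,k}$. The observed region is thus $B^{\ell,k}\times(0,u_\ell)^n$, the chart is $(\Phi_c^{<\ell})^{-1}(x)$, and $T=\Phi_c^{<\ell}\circ(\Phi_{c'}^{<\ell})^{-1}$. By (1), all decisions made during round $\ell$ are independent of $\gamma^{\ell,1},\dots,\gamma^{\ell,m}$.

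**Step 4: The outputs of a round are linearly independent.** Condition on the earlier rounds and on the learner's randomness, and suppose plasticity holds in round $\ell$. Output $i$ of stage $(\ell,k)$ is then $\phi_i^k(z_i)$, where $\phi_i^k$ is a fixed strictly monotone function composed with $\gamma^{\ell,k}$.

For each $i$, form the matrix with columns $j=0,\dots,m$ and entries

$$M_{0j}=1,\qquad M_{kj}=\phi_i^k(h_\ell+j)\quad(1\le k\le m).$$

In row $k$, the entries with $j<k$ are deterministic, and $M_{kk}$ is uniform on $L$ distinct values independently of earlier rows. The leading minor ending in row $k$ is affine in $M_{kk}$, with slope equal to the preceding minor. If that slope is nonzero, the minor vanishes with probability at most $1/L$.

A union bound makes these matrices invertible for all factors and rounds, except with probability $nm^2/L\le\delta$. In that case the $nm$ functions $z\mapsto\phi_i^k(z_i)$ are linearly independent on the grid $\Lambda_\ell=\{h_\ell,\dots,h_\ell+m\}^n$. Indeed, a relation among them makes each sum $\sum_k\alpha_{ki}\phi_i^k$ constant, and invertibility forces its coefficients to vanish.

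**Step 5: Counting directions.** Suppose the learner succeeds and Step 4 holds. Let $f$ be the final encoder, and let $R^{\ell,k}$ be the row space of the head $W^{\ell,k}$. It has dimension $n$ by Step 4.

We choose $k_m,k_{m-1},\dots,k_1$ in that order. Let $E_\ell=\sum_{\ell'>\ell}R^{\ell',k_{\ell'}}$. For each $k$, pick a context $c_k$ in $B^{\ell,k}$ that also lies in every $B^{\ell',k_{\ell'}}$ with $\ell'>\ell$. For $z\in\Lambda_\ell$, the point $x_k=g(c_k,z)$ belongs to stage $(\ell,k)$ and to all the chosen later stages. Their outputs depend only on $z$. Hence $vf(x_k)$ does not depend on $k$ when $v\in E_\ell$.

Suppose $v_k=\alpha_k^\top W^{\ell,k}\in E_\ell$ and $\sum_kv_k=0$. For all $z\in\Lambda_\ell$,

$$\sum_{k,i}\alpha_{ki}\phi_i^k(z_i)=\sum_kv_kf(x_k)=\Big(\sum_kv_k\Big)f(x_1)=0 .$$

By Step 4, every $\alpha_k$ is zero. So the sum of the spaces $R^{\ell,k}\cap E_\ell$ is direct, and one of them has dimension at most $w/m$. Choosing its index as $k_\ell$ gives $\dim E_{\ell-1}\ge\dim E_\ell+n-w/m$. Summing over the rounds yields $w\ge\dim E_0\ge nm-w$. ∎

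### A.3 Realizing Hidden Orders

The next lemma reduces Theorems 2 and 3(i) to questions about orders. Fix a finite set $\mathcal V$ of *sites*, nonempty subsets $\mathcal V_1,\dots,\mathcal V_S$, and probability weights $\mu_s$ on $\mathcal V_s$. For hidden *heights* $H:\mathcal V\to\mathbb Z^n$ and $v\in\mathcal V_s$, define the rank vector $\rho_s(v)$. Its $i$-th entry counts the distinct values $H_i(v')\le H_i(v)$ with $v'\in\mathcal V_s$.

**Lemma 5.** *There are disjoint balls $B_v\subset\mathbb R^3$, with cells $D_v=B_v\times(-\frac14,\frac14)^n$, such that every $H$ gives a stream of component-wise identified stages with the following properties.*

*(a) If $v\in\mathcal V_s$, then $D_v\subset U_s$. On $D_v$, the factors are $z=H(v)+x$. Each $y_{s,i}$ is increasing in $z_i$.*

*(b) $P_s\ge\frac12\sum_v\mu_s(v)\,\mathrm{Unif}(D_v)$.*

*(c) The law and chart of stage $s$ depend on $H$ only through $\rho_s$.*

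*Proof.* Place vertices $o_s$ and $o_v$ on two skew lines, and join each $o_s$ to each $o_v$. For a vertex $a$, let $K_a$ be the union of the vertices and segments that do not contain $a$. These compact sets have empty intersection, so their closed $2r$-neighbourhoods do too when $r$ is small. Take a smooth partition of unity $(\chi_a)$ subordinate to the complements of these neighbourhoods. Within distance $2r$ of a vertex, only its own function is nonzero. Within distance $2r$ of $[o_s,o_v]$, only $\chi_s$ and $\chi_v$ can be nonzero. Let $B_v$ be the ball of radius $r$ about $o_v$.

Set $\Phi_v(z)=z-H(v)$. Choose a coordinate-wise increasing diffeomorphism $\Phi_s$ such that

$$\Phi_s(z)=z-H(v)+\rho_s(v)\qquad\text{when } v\in\mathcal V_s\text{ and }\|z-H(v)\|_\infty<\tfrac14 .$$

It exists because heights and ranks are integers in the same order. Use Appendix A.1 with $\Phi_c=\sum_a\chi_a(c)\Phi_a$ and with $p_0$ supported on $|c'-c|<r$.

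The region $\Omega_s$ is the union of a hub,

$$\{\,|c-o_s|<r,\ \ \Phi_s(z)\in(0,|\mathcal V|+1)^n\,\},$$

and one arm for each $v\in\mathcal V_s$,

$$\{\,\mathrm{dist}(c,[o_s,o_v])<r,\ \ \|z-H(v)\|_\infty<\tfrac14\,\}.$$

The chart is $y_s=\Phi_s(z)$. Let $P_s$ be the right side of (b) plus $\frac12\mathrm{Unif}(U_s)$. Then (a) and (b) hold.

On the hub, $x=y_s$. On arm $v$, the chart ranges over the cube of radius $\frac14$ about $\rho_s(v)$, and $x=y_s-\chi_v(c)\rho_s(v)$. Thus $U_s$, $y_s$ and $P_s$ depend only on $\rho_s$. Finally, let $|c-c'|<r$. If $(c',x')$ is in the hub, then $T$ is the identity. If it is in arm $v$, then near $x'$ the map $T$ is translation by $(\chi_s(c)-\chi_s(c'))\rho_s(v)$. Equation (1) gives (c). ∎

### A.4 Proof of Theorem 2

**Step 1: The stream.** Choose $M$ with $n2^S(M+1)^{nS}2^{-M}\le\delta$. For each $s\in[S]$, $A\subseteq[s-1]$ and $i\in[n]$, create $M$ pairs of sites $(a_j,b_j)$. Write $B=[s-1]\setminus A$. Site $a_j$ belongs to the stages in $A\cup\{s\}$, and $b_j$ to those in $B\cup\{s\}$.

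Number all pairs consecutively from one. In coordinate $i$, pair number $\nu$ has heights $2\nu$ and $2\nu+1$, in an independent uniformly random order. Its other heights are zero. Apply Lemma 5 with uniform weights, and identify each site with the centre of its cell. Every two stages share a site, and the context steps are bounded by $r$.

**Step 2: The old encoder cannot predict the orders.** Fix $(s,A,i)$. No stage before $s$ contains both members of a pair. By Lemma 5(c), the $M$ orders are therefore independent of $f_{s-1}$, where $f_0=0$. Put $d_j=f_{s-1}(a_j)-f_{s-1}(b_j)$.

Any $M$ hyperplanes cut $\mathbb R^w$ into at most $(M+1)^w$ open regions [20]. Since $w\le nS$, the probability that some row vector $v$ satisfies

$$\operatorname{sign}(v\,d_j)=\operatorname{sign}\big(H_i(a_j)-H_i(b_j)\big)\qquad\text{for all }j\tag{2}$$

is at most $(M+1)^{nS}2^{-M}$. There are fewer than $n2^S$ triples $(s,A,i)$. With probability at least $1-\delta$, condition (2) has no solution for any of them. Assume this, and assume that the learner succeeds.

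**Step 3: Each split constrains the new head.** Let $R_s$ be the row space of $W_s$, and let $V_A=\sum_{s'\in A}R_{s'}$. Suppose $v=\alpha^\top W_s$ lies in $V_A\cap V_B$, with some $\alpha_i\ne0$. Consider the pairs belonging to $(s,A,i)$.

The point $a_j$ lies in every stage of $A$, so stability gives $vf_s(a_j)=vf_{s-1}(a_j)$. Likewise $vf_s(b_j)=vf_{s-1}(b_j)$. The factors at $a_j$ and $b_j$ differ only in coordinate $i$. By plasticity, $v$ or $-v$ then satisfies (2), a contradiction.

It follows that $W_s$ has rank $n$ and $R_s\cap V_A\cap V_B=\{0\}$. Hence

$$\dim(R_s\cap V_A)+\dim(R_s\cap V_B)\le n.\tag{3}$$

**Step 4: Conclusion.** Keep the heads fixed and choose $J\subseteq[S]$ uniformly at random. The set $J\cap[s-1]$ has the same law as its complement in $[s-1]$. By (3), $\mathbb E\dim(R_s\cap V_{J\cap[s-1]})\le n/2$. Independently, $s\in J$ with probability $\frac12$. Therefore

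$$w\ \ge\ \mathbb E\dim V_J=\sum_{s=1}^S\tfrac12\Big(n-\mathbb E\dim\big(R_s\cap V_{J\cap[s-1]}\big)\Big)\ \ge\ \frac{nS}4 .\qquad∎$$

### A.5 Proof of Theorem 3

We take $\varepsilon_0=4^{-80}$ and use two elementary facts.

First, say that the pair $(s,i)$ *misreads* $x$ at threshold $\tau$ if exactly one of $\psi_{s,i}(f(x)_{j_{s,i}})$ and $F_{s,i}(x)$ exceeds $\tau$. A misreading requires either that $F_{s,i}(x)$ be within $\varepsilon^{1/3}$ of $\tau$, or that the readout be off by more than $\varepsilon^{1/3}$. Since $F_{s,i}$ is uniform under $P_s$,

$$P_s(\text{misreading at }\tau)\le2\varepsilon^{1/3}+e_{s,i}\,\varepsilon^{-2/3}.\tag{4}$$

Second, a monotone readout exceeds a threshold on a half-line of module values, possibly empty or all of $\mathbb R$. Two half-lines realize at most three of the four membership patterns. Consequently:

**(H)** If two independent fair bits are predicted by half-lines of the same module, the two error probabilities sum to at least $\frac14$.

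**Part (i).** Let $N\ge2$ and $k\ge1$ be integers with $\varepsilon\le N^{-80}$. We first construct a stream of $N^k$ stages that forces

$$w\ge\frac n4\Big(\frac N6\Big)^k.\tag{5}$$

**Step 1: The stream.** The stages are the leaves of an $N$-ary tree of depth $k$, presented in lexicographic order. There are $Q=12N^2$ *bands* $\beta=(q,h)\in[N]\times[12N]$, which occupy disjoint ranges of positive heights.

In each band, every non-root node $v$ owns an interval whose integer endpoints are two sites $v_\beta^-$ and $v_\beta^+$. The intervals of siblings are disjoint and lie strictly inside their parent's interval, where the root owns the whole band. In band $(q,h)$, each child other than the $q$-th is placed to the left or right of the $q$-th by an independent fair coin. Children on the same side are ordered by index. These sites have the same height in all $n$ coordinates.

For every band $(q,h)$ and every non-root node $v$ on its path, a stage contains the two sites of $v$. If $v$ is a $q$-th child, the stage also contains the sites of $v$'s earlier siblings in that band. This gives at most $2NQk$ sites, which share half of the weight equally. The other half is uniform on $2^n$ *base sites*, common to all stages, with heights $\{-2,-1\}^n$.

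Apply Lemma 5. The coins that order the children of a node $u$ in band $(q,h)$ affect ranks only for stages below the $q$-th child of $u$. They are thus independent of all decisions made before the first such stage.

**Step 2: Three stages conflict.** Fix a factor. The *type* of a stage is the module it uses for this factor, together with the direction of its readout. Constant readouts count as increasing.

For each stage $s$ and band $\beta$, let $\tau_{s,\beta}$ be the quantile of the chart value midway between those of $s_\beta^-$ and $s_\beta^+$. Points in cells of band $\beta$ are read at this threshold. Let $\eta_{s,l}$ be the $P_s$-mass of misread points in the stage's cells of depth-$l$ nodes. By (4), the expected average of $\sum_l\eta_{s,l}$ over stages and factors is at most $3Q\varepsilon^{1/3}$.

Fix a node $u$ of depth $l-1$ and child indices $q_1<q_2<q$. Consider two stages of the same type, one below child $q_1$ and one below child $q_2$. Negating the module if necessary, assume their readouts are increasing. In band $\beta=(q,h)$, each stage $s$ has an upper half-line $I_s$ on which its readout exceeds $\tau_{s,\beta}$. Name the two stages $s,s'$ so that $I_{s'}\subseteq I_s$, breaking ties by order of arrival. Let $v,v'$ be the corresponding children of $u$.

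Call the band *adverse* if $v$ lies to the right of child $q$ and $v'$ lies to its left. Given everything before child $q$, this happens with probability $\frac14$, independently for each $h$. Call the pair *lucky* if none of these $12N$ bands is adverse.

Suppose a band is adverse, and let $s''$ be a stage of the same type below child $q$. Take $x$ in the cell of $v_\beta^-$ and $x'$ in the cell of $v_\beta'^{+}$. If $s$ reads $x$ correctly and $s'$ reads $x'$ correctly, the module is smaller at $x$ than at $x'$. If $s''$ reads both correctly, it is larger at $x$. So one of the four readings fails for every $(x,x')$. Integrating over the two cells and using Lemma 5(b) gives

$$\eta_{s,l}+\eta_{s',l}+\eta_{s'',l}\ge\frac1{8NQk}.\tag{6}$$

**Step 3: Each type mostly stays in two children.** Let $m_a(q)$ count the stages of type $a$ below child $q$ of $u$. Before child $q$ begins, match $\min\{m_a(q_1),m_a(q_2)\}$ pairs of each type by a fixed rule. The expected number of lucky pairs is at most $N^{k-l}(3/4)^{12N}$. Complete as many unlucky pairs as possible to disjoint triples of one type, using stages below child $q$. By (6),

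$$\sum_a\min\{m_a(q_1),m_a(q_2),m_a(q)\}\le\#\{\text{lucky pairs}\}+8NQk\sum_{s\text{ below }u}\eta_{s,l}.\tag{7}$$

Call a stage below $u$ *exceptional at depth $l$* if it is not below one of the two children of $u$ that contain the most stages of its type. Break ties by index. For any other child, its count is the minimum in the triple that it forms with the top two. The number of exceptional stages below $u$ is thus at most the sum of (7) over all triples, of which there are at most $N^3$.

Sum over nodes and depths, and average over factors. The expected fraction of triples (stage, factor, depth) that are exceptional is at most

$$N^2(3/4)^{12N}+24N^4Q^2\varepsilon^{1/3}\le\frac1{8N}+\frac1{8N}=\frac1{4N}.$$

Call a pair (stage, factor) *regular* if it has at most $k/N$ exceptional depths. By Markov's inequality, the expected fraction of regular pairs is at least $\frac34$.

For a given factor and type, a regular stage is specified by a word in $\{\text{first},\text{second},\text{exceptional}\}^k$ and by a child index at each exceptional depth. There are at most $3^kN^{k/N}\le6^k$ such stages.

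**Step 4: Different factors need different modules.** Call $(s,i)$ *accurate* if $e_{s,i}\le4\varepsilon$. The expected fraction of accurate pairs is at least $\frac34$.

Let $\nu$ be the uniform distribution on the base cells. Under $\nu$, the $n$ heights are independent fair bits, and $P_s\ge\nu/4$ for all $s$. Apply (4) at a threshold between the two base heights. An accurate pair predicts its bit by a half-line with $\nu$-error at most $24\varepsilon^{1/3}<\frac18$. By (H), no module serves accurate pairs of two different factors.

In some outcome, at least half of the $nN^k$ pairs are both regular and accurate. Each module has two types, so it serves at most $2\cdot6^k$ of these pairs. This proves (5).

**Step 5: Choice of parameters.** Put $N_0=\varepsilon^{-1/80}\ge4$, $k=\lceil\ln S/\ln N_0\rceil$ and $N=\lfloor S^{1/k}\rfloor$. Then $2\le N\le N_0$ and $S/2^k\le N^k\le S$. By (5),

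$$w\ge\frac{nS}{4\cdot12^k}\ge\frac n{48}\,S^{\,1-80\ln12/\ln(1/\varepsilon)} .$$

Since $80\ln12<200$, part (i) follows.

**Part (ii).** Put $k=\lfloor\log_4S\rfloor$.

**Step 1: The stream.** The context is scalar. Identify the leaves of a binary tree of depth $k$, from left to right, with the intervals $(2\ell,2\ell+1)$ for $\ell\in[2^k]$. Let

$$g(c,z)=\big(c,\ (z_i\cos\theta_i(c),\,z_i\sin\theta_i(c))_{i\le n}\big).$$

Each $\theta_i$ starts at zero and is constant on every leaf. Across each gap it increases by $0$ or $\pi$, according to an independent fair coin, along a fixed smooth profile. The latent coordinates follow independent centred Gaussian autoregressions.

The region of a node is the convex hull of its leaves times $(-1,1)^n$, with uniform initial latent density. Its chart is $(z_i\cos\theta_i(c_0))_i$, where $c_0$ lies in the node's first leaf. Adding $\pi$ to $\theta_i$ throughout the region is equivalent to negating $z_i$, which is a symmetry of the latent law. The law and chart of the node therefore depend only on coins inside it.

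Present the nodes from the leaves upwards, repeating each node of height $l$ exactly $2^l$ times. There are $(k+1)2^k\le S$ stages. For the analysis, retain one independent uniformly chosen copy of each node. The expected error at a uniform height, node and factor is then at most $\varepsilon$.

**Step 2: A potential.** For a node $u$, a leaf $\ell$ below it and a module $j$, consider the last retained use of $j$ on the path from $\ell$ up to $u$. If it was for factor $i$, record the vector $\pm\mathbf e_i$, with sign given by the readout's direction relative to the chart of $u$. If there was no use, record zero.

Let $\mathbf m_j(u)$ be the mean record over the leaves below $u$, and let $o_j(u)$ be the fraction of nonzero records. Then

$$\Psi(u)=\sum_{j=1}^w\big(2o_j(u)-\|\mathbf m_j(u)\|^2\big)\in[0,2w].$$

Let $u$ have children $u_1,u_2$. Before its own uses are recorded, the mean record is $(\mathbf m_j(u_1)+\sigma\odot\mathbf m_j(u_2))/2$. Here $\sigma\in\{\pm1\}^n$ is uniform given all lower stages, because it includes the unseen coins between the children. In expectation, the potential thus exceeds the children's average by

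$$\tfrac14\sum_j\big(\|\mathbf m_j(u_1)\|^2+\|\mathbf m_j(u_2)\|^2\big)\ge\frac n2 .$$

The inequality holds because each child has $n$ modules whose mean is a unit vector.

Now let $u$ use module $j$ with record $\mathbf e$. Let $a$ be the fraction of old records that are zero. Let $b$ be the fraction that are nonzero and differ from $\mathbf e$, and call these *clashes*. The old mean satisfies

$$\|\mathbf m\|^2\ge2\langle\mathbf m,\mathbf e\rangle-1\ge1-2a-4b .$$

The use raises $o_j$ by $a$, so it lowers the potential by at most $4b$. Averaging up the tree gives

$$2w\ge\frac{nk}2-4\,\mathbb E\,[\text{number of clashes on the path of a uniform leaf}].\tag{8}$$

**Step 3: Clashes cause errors.** At threshold $\frac12$, each use predicts the sign of one factor. On a leaf, these signs are independent fair bits. If two clashing uses concern different factors, their misreading probabilities on the leaf sum to at least $\frac14$, by (H).

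If they concern the same factor, one predicts a positive sign on an upper half-line and the other on a lower half-line. These half-lines are either disjoint or cover $\mathbb R$. In both cases, the misreading probabilities sum to at least $\frac12$.

A path has $n(k+1)\le2nk$ uses, and each takes part in at most two clashes. The leaves carry at least half of each stage's mass. By (4), the expected average misreading probability on a leaf is at most $6\varepsilon^{1/3}$. The expected number of clashes is therefore at most

$$8\cdot2nk\cdot6\varepsilon^{1/3}\le nk/16 .$$

Substituting into (8) gives $w\ge nk/8$. ∎

## B Limitations

**Scope of the model.** Stages expose regions of the latent space with all $n$ factors present. Old heads are frozen; a learner that may refit them using full replay can simply train jointly. We count modules, not parameters or computation. The upper bound uses exact charts and regions, and its encoders may be discontinuous. We give no finite-sample guarantee for it.

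**Worst-case streams.** The lower bounds do not describe typical data. The regions in Theorems 1(ii) and 2 have exponentially many arms. Theorems 2 and 3(i) use a context with bounded steps, whereas [1] assumes positive transition densities. With positive densities and product regions, our lower bound is $\Omega(n\sqrt S)$, and the exact rate remains open.

**Tolerance.** Theorem 3 concerns modular readouts, and its constant $\varepsilon_0$ is very small and not optimized. We prove no lower bound for general linear heads that are allowed a constant error.
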